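# The Price of Nonparametric Emissions in Latent Tree Models: Minimax Structure Learning and a Fourth-Power Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel methods can recover a latent tree without a parametric model for the observed variables. Their guarantees, however, require more samples than the number $\kappa$ of cells that the kernel resolves, and they do not improve as variables are added. In this paper, we determine up to logarithmic factors the minimax sample size for recovering a balanced latent tree with $p$ observed variables, $k$ hidden states, and unknown transitions and emissions. Let $\lambda>2^{-1/2}$ be a lower bound on the singular values of the transitions, and let $\beta=\log_2(2\lambda^4)$. If $\beta\le 0$, the minimax sample size is $\kappa$. If $\beta>0$, it is $\kappa p^{-\beta}+\kappa^{(1+\beta)/(1+2\beta)}$. Above the threshold $2\lambda^4=1$, larger trees thus need polynomially fewer samples. The whole tree can then be recovered exactly even when any four of its variables are indistinguishable from independent noise.

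## 1 Introduction

Latent trees explain the dependence among many measurements through a hierarchy of unobserved causes. When the measurements are continuous or vector valued, there is rarely a credible parametric model for their distributions given the hidden states. Song, Liu, Parikh and Xing (2014) showed that no such model is needed. They built a tree metric from kernel covariance operators and proved that neighbor joining recovers the tree from it.

In this paper, we ask what this freedom costs. The natural measure of complexity is the peak $\kappa$ of the density estimation kernel. For bandwidth $b$ in $\mathbb R^d$ it is of order $b^{-d}$, the number of cells that the kernel can tell apart. We address three questions:

- How many samples does structure learning require, as a function of $\kappa$?
- Does the number $p$ of observed variables raise or lower this requirement?
- Is it optimal to estimate each distance from the corresponding pair of variables?

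Most provable methods estimate a statistic for each pair or quartet of variables and then assemble the results (Erdős et al., 1999; Choi et al., 2011). For instance, the distance bound of Song, Liu, Parikh and Xing (2014, Theorem 6) is useful once $n\gtrsim\kappa^2\sigma_{\min}^{-2}\log p$. Here $\sigma_{\min}$ is the least $k$th singular value over all pairs, which decays with the diameter of the tree. The spectral quartet test of Anandkumar et al. (2011) has a sample bound proportional to a fourth-moment parameter, which is of order $\kappa$ in our setting. Related work treats identifiability and estimation of nonparametric emissions (Allman et al., 2009; Song, Anandkumar, Dai and Xie, 2014). To our knowledge, no earlier guarantee recovers the tree with $n\ll\kappa$.

For fixed alphabets and Gaussian models, the dependence on $p$ is governed by the Kesten–Stigum bound. If the edge correlations are at least $\lambda$ and $2\lambda^2>1$, a polylogarithmic number of samples suffices in the standard models, whereas a power of $p$ can be necessary if $2\lambda^2<1$ (Mossel, 2004; Daskalakis et al., 2011; Mossel et al., 2013). However, these algorithms start by resolving quartets of leaves, and this first step is impossible when $n\ll\kappa$.

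We show that the dependence on $\kappa$ has its own phase transition. For balanced trees with $2\lambda^2>1$, the minimax sample size is, up to powers of $\log(\kappa p)$,

$$
n_0=\begin{cases}\kappa, & \beta\le 0,\\[2pt] \kappa\,p^{-\beta}+\kappa^{\frac{1+\beta}{1+2\beta}}, & \beta>0,\end{cases}
\qquad\text{where }\ \beta=\log_2(2\lambda^4). \tag{1}
$$

The upper bound (Theorem 8) allows any fixed number of hidden states, a different unknown transition matrix on each edge, and different unknown emissions at each leaf. The lower bound (Theorem 9) holds for all estimators. When $\lambda>2^{-1/4}\approx0.84$, adding variables reduces the sample size to a floor whose exponent tends to $2/3$ as $\lambda\to1$. Our estimator runs in polynomial time if $\beta\le0$ or $p\le\kappa^{1/11}$. Otherwise it uses a search over trees.

Several ingredients are borrowed. We use the log-determinant distance (Steel, 1994), level-by-level reconstruction (Mossel, 2004; Mossel et al., 2013), linear root estimators (Mossel and Peres, 2003), and Gram matrices with the diagonal removed (see Abbe et al., 2022). Pooling weak views is familiar from dynamic and multilayer block models (Ghasemian et al., 2016; Lei et al., 2024), where the relation between the views is known. Here that relation is the unknown. The lower bound combines the random perturbations of Paninski (2008) with information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020).

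Section 2 defines the model and Section 3 outlines the argument. Section 4 estimates features of the observed variables, and Section 5 turns them into a tree. Section 6 proves the lower bound. Appendix A states the concentration inequalities that we use.

## 2 Latent Tree Graphical Models

We call a tree *balanced* if its root has three children, every other internal node has two, and all leaves have the same depth $H\ge3$. It has $p=3\cdot2^{H-1}$ labeled leaves. The *height* of a node is its distance to the leaves below it, and these leaves form its *clade*. The parent of $u$ is $\pi_u$. Each leaf $s$ carries an observed variable $X_s\in\Omega$, and each internal node $u$ carries a hidden variable $Z_u\in\{1,\dots,k\}$. Their joint law is Markov on an unknown tree $T^*$.

Let $\psi_u\in\mathbb R^k$ have coordinates $\mathbf 1\{Z_u=j\}/\sqrt{\mathbb P(Z_u=j)}$. For a leaf $s$ we write $Z_s=Z_{\pi_s}$ and $\psi_s=\psi_{\pi_s}$. Put $M_{uv}=\mathbb E[\psi_u\psi_v^\top]$. Then

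$$
\mathbb E[\psi_u\psi_u^\top]=I,\qquad \mathbb E[\psi_u\mid Z_v]=M_{uv}\psi_v,\qquad \|M_{uv}\|\le1,\qquad M_{uv}=M_{ux}M_{xv}
$$

for every $x$ on the path from $u$ to $v$. We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm, and $\sigma_k$ for the $k$th largest singular value.

Let $K(x,x')=\langle\phi(x),\phi(x')\rangle$ be a measurable kernel with a separable feature space and $0\le K\le\kappa$, where $\kappa\ge1$. Define $B_s=\mathbb E[\phi(X_s)\psi_s^\top]$ and the $k\times k$ matrix $D_s=B_s^*B_s$. We fix constants $k\ge2$, $a\in(0,1)$ and $\lambda\in(2^{-1/2},1)$, and assume the following.

(A1) The tree is balanced, and $\mathbb P(Z_u=j)\ge a$ for all $u$ and $j$.

(A2) Every edge $uv$ between hidden nodes has $\sigma_k(M_{uv})\ge\lambda$ and $|\det M_{uv}|\le1-a$.

(A3) Every leaf has $D_s\succeq aI$ and $\sup_{x,j}\mathbb E[K(x,X_s)\mid Z_s=j]\le1/a$.

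Assumption (A3) says that, at the resolution of the kernel, the emission distributions are linearly independent and have bounded densities. By the Schur test, it gives $\|\mathcal C_{ss}\|\le1/a$ for $\mathcal C_{ss}=\mathbb E[\phi(X_s)\otimes\phi(X_s)]$. With $\xi_s(x)=B_s^*\phi(x)=\mathbb E[K(x,X_s)\psi_s]$, we also have

$$
|\psi_u|^2\le 1/a,\qquad D_s\preceq I/a,\qquad|\xi_s(x)|\le1/a,\qquad \mathbb E[\xi_s(X_s)\mid Z_s]=D_s\psi_s. \tag{2}
$$

The main example is the Gaussian kernel $K(x,x')=\kappa\exp(-\pi\kappa^{2/d}|x-x'|^2)$ on $\mathbb R^d$, which integrates to one. If $f_1,\dots,f_k$ are the emission densities at $s$ and $f=\sum_jz_j\sqrt{\mathbb P(Z_s=j)}\,f_j$, then

$$
z^\top D_sz=\iint K(x,x')f(x)f(x')\,dx\,dx'\ \ge\ \|f\|_2^2-C\kappa^{-1/d}\operatorname{Lip}(f)\|f\|_1. \tag{3}
$$

Thus bounded $\gamma$-Lipschitz densities with a well-conditioned $L^2$ Gram matrix satisfy (A3) with $\kappa$ of order $\gamma^d$.

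The *minimax sample size* $n^*$ is the least $n$ for which some estimator, given $n$ independent copies of $(X_1,\dots,X_p)$, returns $T^*$ with probability at least $0.9$ under every model satisfying (A1)–(A3). The estimator may use $K,k,a$ and $\lambda$.

Throughout, $L=\log(\kappa p)$. The positive constants $c,C$ may change between lines and depend only on $k,a,\lambda$, and on $d$ for the Gaussian kernel. An event holds *with high probability* (w.h.p.) if it fails with probability at most $(\kappa p)^{-10}$. We intersect at most $p^3$ such events.

## 3 Overview of the Technique

We first explain (1) heuristically. The Gram matrix of one leaf carries weak evidence about which observations share a hidden state. This evidence concerns pairs of observations, so it decays by $\lambda^2$ along each edge. Summing the Gram matrices of a clade with $w=2^h$ leaves gives a signal of size $n(2\lambda^2)^h$ and noise of size $\sqrt{wn\kappa}$. The hidden states at the top of the clade therefore become visible when $n\gtrsim\kappa/w^{\beta}$.

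These states can serve as labels for the nearby leaves. Training on them gives each leaf a feature whose squared correlation with its hidden parent is $q\approx(n/\kappa)\lambda^{2h}$. This correlation tends to zero, but it resolves a quartet as soon as $nq^2\gtrsim1$. The two requirements balance at $w=\kappa^{1/(1+2\beta)}$, and we must also have $w\le p$. This gives (1).

The construction is circular, since it needs the clades in order to find the tree. We therefore compute features for every candidate tree and validate them on new data. There are far too many candidates for validation to be accurate at every leaf. However, the number of leaves at which a candidate can pass by chance is small compared with the logarithm of the number of candidates. The true tree can then be described by a short list of corrections, which gives a much smaller candidate set. Repeating this step isolates $T^*$.

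For the lower bound, we glue $n$ copies of the tree together wherever two observations fall in the same cell. We then compare the experiment with a percolation on this graph. Information about a quartet survives only if two of its leaf edges, in the same copy, both lie on cycles.

## 4 Feature Estimation

**Definition 1** (Feature). *A feature of a node $u$ is an $\mathbb R^k$-valued function $g_u$ of the observed variables in its clade such that $\mathbb E[g_ug_u^\top]\preceq I$. Its loading is $\Lambda_u=\mathbb E[g_u\psi_u^\top]$, and its strength is $\sigma_k(\Lambda_u)^2$.*

For a feature computed from data, these expectations refer to a new observation. We have $\|\Lambda_u\|\le1$ and $\mathbb E[g_u\mid Z_u]=\Lambda_u\psi_u$. Each coordinate of $g_u$ has second moment at most $1/a$ given $Z_u$. If $u$ and $v$ have disjoint clades, then

$$
C_{uv}:=\mathbb E[g_ug_v^\top]=\Lambda_uM_{uv}\Lambda_v^\top. \tag{4}
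$$

### 4.1 Features from pairs of variables

With slightly more than $\kappa$ observations, pairwise covariance operators suffice.

**Lemma 2.** *From $C\kappa L$ observations one can compute in polynomial time leaf features which w.h.p. all have strength at least $a^4/4$.*

*Proof.* Let $\widehat{\mathcal C}_{st}$ be the empirical version of $\mathcal C_{st}=\mathbb E[\phi(X_s)\otimes\phi(X_t)]=B_sM_{st}B_t^*$, for $s\ne t$. Its summands have norm at most $\kappa$. Their variance operators are dominated by $\kappa\mathcal C_{ss}$ and $\kappa\mathcal C_{tt}$, which have norm at most $\kappa/a$ and trace at most $\kappa^2$. By Bernstein's inequality (12), w.h.p. $\|\widehat{\mathcal C}_{st}-\mathcal C_{st}\|\le a/4$ for all pairs.

Given $s$, choose $t\neq s$ to maximize $\sigma_k(\widehat{\mathcal C}_{st})$. The maximum is at least $3a/4$, because the sibling of $s$ has $\sigma_k(\mathcal C_{st})\ge a$. Let $U$ hold the top $k$ left singular vectors of $\widehat{\mathcal C}_{st}$. Then $\sigma_k(U^*\mathcal C_{st})\ge a/2$, so $\sigma_k(U^*B_s)\ge a^{3/2}/2$. Take $g_s=\sqrt a\,U^*\phi$. □

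### 4.2 Pooled Gram matrices and their concentration

Suppose now that $\beta>0$. Let $h$ be the largest integer with $h\le H-2$ and $2^{h(1+2\beta)}\le\kappa$. For a large constant $C_1$, put

$$
w=2^h,\qquad \mu=(2\lambda^2)^h,\qquad N=\lceil C_1L^2\kappa/w^\beta\rceil .
$$

Then $N$ is of order $L^2n_0$. We speak of the *pooling regime* when $\beta>0$ and $N\le\kappa$, and we assume this regime for the rest of Section 4. It implies

$$
\mu^2=w^{1+\beta},\qquad \lambda^{-4h}=(w/\mu)^2=w^{1-\beta},\qquad \mu\ge w^\beta\ge C_1L^2,\qquad N\ge C_1L^2w^{1+\beta}. \tag{5}
$$

In this section $c$ and $C$ do not depend on $C_1$. We write $\varepsilon=C/\sqrt{C_1}$, which can be made as small as we wish.

Draw $N$ observations $X^1,\dots,X^N$. Let $\mathbf K_s$ be the $N\times N$ Gram matrix of leaf $s$, and let $G_s$ be $\mathbf K_s$ with its diagonal set to zero. Let $\Psi_u$ and $\Xi_s$ be the $N\times k$ matrices with rows $(\psi_u^i)^\top$ and $\xi_s(X_s^i)^\top$. For a set $S$ of leaves, define

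$$
G_S=\sum_{s\in S}G_s,\qquad F_S=\big[\Psi_sD_s^{1/2}\big]_{s\in S}\in\mathbb R^{N\times k|S|}.
$$

Let $P_S$ project onto the eigenvectors of $G_S$ with eigenvalue at least $\tau=a^2N\mu/32$.

**Lemma 3.** *Fix $S$ with $|S|\le6w$. W.h.p., $\max_s\|\mathbf K_s\|\le C\kappa L$ and*

$$
\|G_S-F_SF_S^\top\|\le\varepsilon N\mu,\qquad \operatorname{rank}P_S\le Cw/\mu,\qquad \|(I-P_S)F_S\|\le\tfrac a4\sqrt{N\mu}.
$$

*Proof.* Condition on all hidden variables. The matrices $G_s$ are then independent, and $\mathbb EG_S$ agrees with $F_SF_S^\top$ off the diagonal. The diagonal of $F_SF_S^\top$ is bounded by $Cw$.

Given $X_s^i$, the $i$th row sum of $G_s$ is a sum of independent terms in $[0,\kappa]$ with total mean at most $N/a\le\kappa/a$. By the Chernoff bound, all row sums of all $\mathbf K_s$ are at most $C\kappa L$, except with probability $(\kappa p)^{-20}$. This bounds $\|\mathbf K_s\|$ and $\|G_s\|$. Replace $G_s$ by zero whenever $\|G_s\|>C\kappa L$. Since always $\|G_s\|\le N\kappa$, this changes $\mathbb EG_S$ by at most $1$ in norm.

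By (A3), the diagonal entries of $\mathbb EG_s^2$ are at most $N\kappa/a$, and the other entries lie in $[0,N/a^2]$. Hence $\|\mathbb EG_s^2\|\le CN\kappa$, and truncation only decreases $G_s^2$. Bernstein's inequality (12) and (5) give

$$
\|G_S-F_SF_S^\top\|\le C\big(\sqrt{wN\kappa L}+\kappa L^2+w\big)\le\varepsilon N\mu\le\tau/2 .
$$

Therefore $F_SF_S^\top$ has at least $\operatorname{rank}P_S$ eigenvalues that are at least $\tau/2$. Its trace is at most $CNw$, which bounds the rank. Finally, $(I-P_S)G_S(I-P_S)\preceq\tau I$, so $\|(I-P_S)F_S\|^2\le2\tau$. □

### 4.3 Features from a candidate tree

Let $T$ be any balanced tree and $s$ a leaf. In $T$, let $v$ be a sibling of the ancestor of $s$ at height $h+1$, chosen by a fixed rule. Let $A$ and $A'$ be the clades of the two children of $v$. Let $U\in\mathbb R^{N\times k}$ hold the top $k$ orthonormal eigenvectors of $P_AG_{A'}P_A$, viewed as an operator on the range of $P_A$. Define

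$$
g_s^T(x)=\nu_s^{-1}U^\top\mathbf k_s(x),\qquad \mathbf k_s(x)=\big(K(x,X_s^i)\big)_{i\le N},\qquad \nu_s^2=\|\mathbf K_s\|/a. \tag{6}
$$

We set $g_s^T=0$ if $\operatorname{rank}P_A<k$ or $\nu_s=0$. For every $z\in\mathbb R^N$ we have $\mathbb E(z^\top\mathbf k_s(X_s))^2\le\|\mathcal C_{ss}\|\,z^\top\mathbf K_sz$. So $g_s^T$ is a feature of $s$ whether or not $T$ is correct. Its loading is $\nu_s^{-1}U^\top\Xi_s$.

**Lemma 4.** *For each leaf $s$, w.h.p. the feature $g_s^{T^*}$ has strength at least $Lw^{-(1+\beta)/2}$.*

*Proof.* Write $P=P_A$ and $W_A=[M_{vt}D_t^{1/2}]_{t\in A}$. There are $h$ edges between $v$ and $\pi_t$ for $t\in A$. Hence

$$
\mathbb E[F_A\mid\Psi_v]=\Psi_vW_A,\qquad W_AW_A^\top\succeq a\mu I, \tag{7}
$$

and the same holds for $A'$.

*Step 1: the range of $P$ captures $Z_v$.* Let $Y=w^{-1}\sum_{t\in A}\Psi_tM_{vt}^{-1}$. Then $Y=F_Ay$ for a matrix $y$ with $\|y\|^2\le1/(a\mu)$. The rows of $Y$ are independent, have conditional mean $\psi_v^\top$ given $Z_v$, and have squared norm at most $\lambda^{-2h}/a$.

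If $x$ is the last common ancestor of $\pi_t$ and $\pi_{t'}$, then

$$
M_{tv}^{-1}\,\mathbb E[\psi_t\psi_{t'}^\top]\,M_{vt'}^{-1}=M_{xv}^{-1}M_{vx}^{-1}.
$$

The fraction of pairs $(t,t')$ for which $x$ is at distance $j$ from $v$ is at most $2^{1-j}$. A row of $Y$ therefore has expected squared norm at most $2k\sum_j(2\lambda^2)^{-j}\le C$. By Hoeffding's inequality and (5), w.h.p.

$$
\|Y\|^2\le CN,\qquad\|Y^\top\Psi_v-NI\|\le N/4.
$$

Lemma 3 gives $\|(I-P)Y\|\le\sqrt{aN}/4$, and $\|\Psi_v\|\le\sqrt{N/a}$. Thus $\sigma_k(Y^\top P\Psi_v)\ge N/2$, which implies $\sigma_k(P\Psi_v)\ge c\sqrt N$.

*Step 2: so does $U$.* Write $F_{A'}=\Psi_vW_{A'}+R$. Given $\Psi_v$, the matrix $R$ is independent of $P$ and has independent centered rows with bounded entries. Apply Hoeffding's inequality to the inner products of its $kw$ columns with an orthonormal basis of the range of $P$. W.h.p.,

$$
\|PR\|^2\le C(w/\mu)\,wL\le\varepsilon N\mu .
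$$

Since $P\Psi_vW_{A'}$ has rank at most $k$, we get $\sigma_{k+1}(PF_{A'})^2\le\varepsilon N\mu$. Put $Q=P-UU^\top$. Lemma 3 for $A'$ gives first $QG_{A'}Q\preceq2\varepsilon N\mu I$ and then $\|QF_{A'}\|^2\le3\varepsilon N\mu$. Hence $\|Q\Psi_vW_{A'}\|\le3\sqrt{\varepsilon N\mu}$, and (7) yields $\|Q\Psi_v\|\le3\sqrt{\varepsilon N/a}$. For small $\varepsilon$, Step 1 now gives $\sigma_k(U^\top\Psi_v)\ge c\sqrt N$.

*Step 3: transfer to the leaf.* The leaf $s$ is not below $v$. Given $\Psi_v$, the matrix $\Xi_s$ is therefore independent of $U$. It has independent bounded rows and mean $\Psi_vM_{vs}D_s$, and $\sigma_k(M_{vs})\ge\lambda^{h+2}$. By Hoeffding's inequality and (5), w.h.p.

$$
\sigma_k(U^\top\Xi_s)\ge c\sqrt N\lambda^h-C\sqrt L\ge \tfrac c2\sqrt N\lambda^h .
$$

As $\nu_s^2\le C\kappa L$, the strength is at least $cN\lambda^{2h}/(\kappa L)\ge cC_1Lw^{-(1+\beta)/2}$. Take $C_1\ge1/c$. □

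### 4.4 Features without a candidate tree

For moderate $p$ we can pool all the leaves, at the cost of weaker features.

**Lemma 5.** *If $p\le\kappa^{1/11}$, then from $2N$ observations one can compute in polynomial time leaf features which, with probability at least $0.95$, all have strength at least $cp^{-5}$.*

*Proof.* Here $h=H-2$ and $p=6w$. Let $S$ be the set of all leaves. Let $V$ hold an orthonormal basis of the range of $P_S$, which has dimension $r\le C\lambda^{-2h}$ by Lemma 3. Put $f_t=\nu_t^{-1}V^\top\mathbf k_t(X_t)$, so that $\mathbb E|f_t|^2\le r$. Fix $s$, take $v$ and $A$ as in Lemma 4, and let $f$ be the concatenation of the $f_t$ over $t\ne s$.

We first show that w.h.p.

$$
\sigma_k\big(\mathbb E[f\psi_s^\top]\big)^2\ge c\lambda^{2h}. \tag{8}
$$

For $z\in\mathbb R^k$ put $y=W_A^\top z$, and write $\sum_{t\in A}\Xi_tM_{tv}z=F_Ay+e$. Given the hidden variables, each entry of $e$ is a sum over $t$ of independent centered terms bounded by $C|y_t|$, where $y_t$ is the block of $y$ indexed by $t$. Hoeffding's inequality, applied to an orthonormal basis of the range of $W_A^\top$, gives $|e|\le C\sqrt{NL}\,|y|$ for all $z$.

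Hoeffding's inequality also gives $\|\Psi_v^\top F_A/N-W_A\|\le C\sqrt{wL/N}\le1$. Since $|W_Ay|\ge\sqrt{a\mu}\,|y|$ and $\|\Psi_v\|\le\sqrt{N/a}$, we obtain $|F_Ay|\ge\frac a2\sqrt{N\mu}\,|y|$. The matrix $F_A$ is a submatrix of $F_S$, so Lemma 3, (5) and (7) imply

$$
\Big|\sum_{t\in A}\nu_t\,\mathbb E[f_t\psi_v^\top]z\Big|=|V^\top(F_Ay+e)|\ge c\sqrt{N\mu}\,|y|\ge c\sqrt N\mu\,|z| .
$$

By Cauchy–Schwarz, $\sum_{t\in A}|\mathbb E[f_t\psi_v^\top]z|^2\ge cN\mu^2|z|^2/(w\kappa L)\ge c|z|^2$. Now (8) follows from $\mathbb E[f_t\psi_s^\top]=\mathbb E[f_t\psi_v^\top]M_{vs}$ for $t\in A$.

On $N$ new observations, let $\mathcal E$ be the empirical mean of $f\otimes\phi(X_s)$. Let $\Theta$ be a standard Gaussian $k\times(p-1)r$ matrix. Define the feature $g_s=\sqrt a\,\Theta\mathcal E\phi/\|\Theta\mathcal E\|$.

The matrix $\mathcal EB_s$ has mean $\mathbb E[f\psi_s^\top]D_s$, and by (2) its mean squared Frobenius error is at most $Cpr/N$. Also

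$$
\mathbb E\|\Theta\mathcal E\|_{HS}^2\le kpr(1/a+\kappa/N)\le Cprw^\beta.
$$

A standard Gaussian $k\times k$ matrix has $\sigma_k\le t$ with probability at most $Ct$. Using this fact, Markov's inequality and $N\ge C_1p^3$, we find that with probability at least $1-0.03/p$,

$$
\sigma_k(\Theta\mathcal EB_s)^2\ge cp^{-2}\lambda^{2h},\qquad\|\Theta\mathcal E\|^2\le Cp^2rw^\beta .
$$

The strength is then at least $cp^{-4}\lambda^{4h}w^{-\beta}\ge cp^{-5}$. A union bound over $s$ completes the proof. All the computations use only kernel evaluations and matrices of polynomial size. □

## 5 Structure Learning

### 5.1 Building the tree from features

Algorithm 1 builds the tree one level at a time. To cope with weak features, it accepts a *hint*. This is a set of triples $(j,s,t)$, each of which orders the groups containing the leaves $s$ and $t$ to be merged at level $j$. We set $\delta=\eta q$ for a small constant $\eta$.

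---

**Algorithm 1** Matching with hints

**Input:** Leaf features, a strength level $q$, and a hint $J$.

Start with one group for each leaf. For $j=0,\dots,H-2$:

1. Merge the pairs of groups that $J$ prescribes at level $j$, and give each union the feature $0$. If these are not disjoint pairs, return a fixed balanced tree.
2. For the remaining groups, estimate the matrices $C_{uv}$ in (4) on new observations. Use entrywise medians of $CL$ batch means, with batches of size $C/q^2$.
3. Find a perfect matching of these groups that maximizes $\prod|\det\widehat C_{uv}|$.
4. Merge each matched pair. With the singular value decomposition $\widehat C_{uv}=U\Sigma V^\top$, give the union the function

$$
g=\big(2(1+\delta)I+2\Sigma\big)^{-1/2}\big(U^\top g_u+V^\top g_v\big).
$$

**Output:** The tree obtained by joining the last three groups at a root.

---

Step 3 takes polynomial time (Edmonds, 1965). In total the algorithm uses $CL^2/q^2$ observations.

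**Lemma 6.** *There is a constant $q_0>0$ with the following property. Let $q\le q_0$, and fix leaf features of which at most $b$ have strength below $q$. Then there is a hint $J^*$ with at most $bH$ triples, determined by the features and the model, with which Algorithm 1 returns $T^*$ w.h.p.*

*Proof.* Call a clade *clean* if all its leaves have strength at least $q$. Let $J^*$ contain one triple for each pair of sibling clades of height at most $H-2$ that are not both clean. There are at most $b$ such pairs at each level.

We show by induction that the groups at level $j$ are the true clades of height $j$, and that the clean ones carry features of strength at least $q$. After Step 1, the remaining groups are clean and consist of sibling pairs. The entries of $g_ug_v^\top$ have variance at most $1/a$. So w.h.p. $\|\widehat C_{uv}-C_{uv}\|\le\delta$ for all $u,v$.

By (4), $\widehat C_{uv}=\Lambda_u(M_{uv}+E_{uv})\Lambda_v^\top$ with $\|E_{uv}\|\le\eta$. Put $m_u=|\det M_{u\pi_u}|\ge\lambda^k$. The ratio $|\det M_{uv}|/(m_um_v)$ equals $1$ for siblings and is at most $1-a$ otherwise. For small $\eta$, the ratio

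$$
\frac{|\det\widehat C_{uv}|}{m_u|\det\Lambda_u|\cdot m_v|\det\Lambda_v|}
$$

is therefore above $1-a/2$ for siblings and below $1-a/2$ otherwise. The product of the denominators is the same for all perfect matchings. Hence Step 3 finds the sibling matching.

Let $u,v$ be siblings with parent $x$. The vector $U^\top g_u+V^\top g_v$ has second moment at most $2I+2\Sigma+2\delta I$, so $g$ is a feature of $x$. The cross moment of this vector with $\psi_x$ is $R_1+R_2$, where $R_1=U^\top\Lambda_uM_{ux}$ and $R_2=V^\top\Lambda_vM_{vx}$. Since $R_1R_2^\top=U^\top C_{uv}V$,

$$
(R_1+R_2)(R_1+R_2)^\top\succeq2(R_1R_2^\top+R_2R_1^\top)\succeq4(\Sigma-\delta I).
$$

Each $\Sigma_{ii}$ is at least $\lambda^2q-\delta$. The strength of $g$ is thus at least

$$
\min_i\frac{2(\Sigma_{ii}-\delta)}{1+\delta+\Sigma_{ii}}\ge\frac{2\lambda^2-4\eta}{1+q}\,q .
$$

Because $2\lambda^2>1$, this is at least $q$ when $\eta$ and $q_0$ are small. □

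### 5.2 Removing the circularity

**Lemma 7.** *Fix leaf features $(g_s^T)_s$ for every balanced tree $T$. Suppose that those for $T=T^*$ all have strength at least $q$, where $q\le q_0$. Then $T^*$ can be recovered with probability at least $0.99$ from $CL^4/q^2$ new observations.*

*Proof.* Suppose that we hold a set $\mathcal V$ of balanced trees containing $T^*$, and put $\ell=\log|\mathcal V|$. We describe a round that uses $CL^3/q^2$ new observations and produces a set $\mathcal V'$ with $\log|\mathcal V'|\le\ell/2$. The new set contains $T^*$ except with probability $4(\kappa p)^{-10}$. Initially $\ell\le\log p!\le p^2$, so after $\lceil2\log_2p\rceil+1$ rounds only $T^*$ remains.

*The test.* For $T\in\mathcal V$, call its clades of four leaves *blocks*. Within each block, estimate the six cross moments $C_{st}$ of the features $g^T$. Use entrywise medians of $m_1=CL^2$ batch means, with batches of size $m_2=CL/q^2$. Put $\delta_1=\lambda^4q/20$.

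A block is *accurate* if all six estimates have error at most $\delta_1$ in norm. It *passes* if, for each triple $s,t,u$ in it, there exist $k\times k$ matrices $R_s,R_t,R_u$ with $\sigma_k\ge\lambda^2\sqrt q$ such that $\|\widehat C_{st}-R_sR_t^\top\|\le\delta_1$, and likewise for the other two pairs.

For any three leaves, let $x$ be their median in $T^*$ and put $S_s=\Lambda_sM_{sx}$. Then $C_{st}=S_sS_t^\top$. Every accurate block of $T^*$ therefore passes, with $R_s=S_s$.

Conversely, suppose that a block of any $T$ is accurate and passes. Then $C_{st}=R_s(I+E_{st})R_t^\top$ with $\|E_{st}\|\le0.1$, and likewise for the other pairs. Hence

$$
\Lambda_s\Lambda_s^\top\succeq S_sS_s^\top=C_{st}C_{ut}^{-1}C_{us}=R_s(I+E_{st})(I+E_{ut})^{-1}(I+E_{us})R_s^\top .
$$

So every leaf of the block has strength at least $q'=\lambda^4q/2$.

*Few blocks are inaccurate.* By Hoeffding's inequality, w.h.p. the empirical mean of $\psi_s\psi_t^\top$ is within $\delta_1/(2k)$ of $M_{st}$ in norm, for all $s,t$ and all batches. This event does not involve $T$. Condition on hidden variables for which it holds.

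Each entry of a batch mean now has bias at most $\delta_1/(2k)$ and variance at most $1/(a^2m_2)$. It is thus within $\delta_1/k$ of its target with probability at least $3/4$. So a block is inaccurate with probability at most $6k^2e^{-m_1/8}\le e^{-\Gamma}/p$, where $\Gamma=128L^2$.

The blocks of a fixed $T$ are disjoint, and the leaves are independent given the hidden variables. Therefore

$$
\mathbb P(\text{some }T\in\mathcal V\text{ has at least }b\text{ inaccurate blocks})\le e^{\ell-b\Gamma}.
$$

For $b=\lfloor2\ell/\Gamma\rfloor+1$, this is at most $e^{-\Gamma/2}$. In addition, $T^*$ has no inaccurate block except with probability $e^{-\Gamma}$.

*The new candidates.* Choose any $T\in\mathcal V$ all of whose blocks pass. On the events above such a tree exists, and at most $8\ell/\Gamma$ of its features have strength below $q'$.

On one new sample, run Algorithm 1 with these features and the level $q'$, once for every hint with at most $8\ell H/\Gamma$ triples. Let $\mathcal V'$ be the set of outputs. The hint $J^*$ of Lemma 6 is among those tried and does not depend on this sample. So w.h.p. $T^*\in\mathcal V'$. There are at most $p^3$ triples, and $H\le2L$. Hence

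$$
\log|\mathcal V'|\le\frac{8\ell H}{\Gamma}\log(p^3+1)\le\frac{64L^2}{\Gamma}\,\ell=\frac\ell2 .
$$

This completes the round. □

### 5.3 The upper bound

**Theorem 8** (Upper Bound). *For every kernel as in Section 2, the model (A1)–(A3) satisfies*

$$
n^*\le C\,n_0\log^3(\kappa p),
$$

*with $n_0$ given by (1). If $\beta\le0$ or $p\le\kappa^{1/11}$, this bound is attained by an algorithm whose running time is polynomial in the sample size and $p$.*

*Proof.* Outside the pooling regime we have $\kappa\le CL^2n_0$. Apply Lemma 2, and then Lemma 6 with the empty hint and $q=\min\{q_0,a^4/4\}$. This takes polynomial time and $C\kappa L+CL^2\le Cn_0L^3$ observations.

In the pooling regime, compute the features (6) for every balanced tree from the same $N$ observations. By Lemma 4, w.h.p. for each leaf, the hypothesis of Lemma 7 holds with $q=Lw^{-(1+\beta)/2}$. This value is at most $q_0$ by (5). The total number of observations is

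$$
N+CL^4/q^2=N+CL^2w^{1+\beta}\le CN\le CL^2n_0 .
$$

If moreover $p\le\kappa^{1/11}$, use Lemma 5 instead, followed by Lemma 6 with the empty hint. This takes polynomial time and $2N+CL^2p^{10}$ observations, and $p^{10}\le\kappa/p\le n_0$. □

## 6 Minimax Lower Bound

**Theorem 9** (Lower Bound). *Let $K$ be the Gaussian kernel on $\mathbb R^d$. For all $k\ge2$, $d\ge1$ and $\lambda\in(2^{-1/2},1)$, there are constants $a_0,\kappa_0,c>0$ such that, whenever $a\le a_0$ and $\kappa\ge\kappa_0$,*

$$
n^*\ge c\,n_0\quad\text{if }\beta\ne0,\qquad n^*\ge c\,n_0/\log\kappa\quad\text{if }\beta=0 .
$$

Theorems 8 and 9 together establish (1). The densities used in the proof are bounded and $C\kappa^{1/d}$-Lipschitz. In view of (3), the same rate holds for the kernel-free class of $\gamma$-Lipschitz emissions described in Section 2, with $\kappa=\gamma^d$.

*Proof.* *Step 1: the models.* Let $m=\lfloor c_0\kappa\rfloor$ for a small constant $c_0$. Place $km$ disjoint congruent cubes of side of order $(km)^{-1/d}$ in $[0,1]^d$. Index them by a *cell* $z\le m$ and a state $j\le k$. Each cube carries a rescaled copy of a fixed Lipschitz density.

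For every leaf $s$ and cell $z$, toss a fair coin once to decide whether to swap the cubes $(z,1)$ and $(z,2)$ at that leaf. In state $j$, the leaf picks a uniform cell $z$ and draws from the cube assigned to $(z,j)$. The $k$ emission densities are bounded and $Cm^{1/d}$-Lipschitz. They have disjoint supports and $L^2$ norms at least one. By (3), they satisfy (A3) when $c_0$ and $a$ are small.

The hidden variables are uniform. Along each hidden edge, the states $1$ and $2$ are exchanged with probability $(1-\lambda)/2$, and all other states are copied. The singular values are $1,\dots,1,\lambda$, so (A1) and (A2) hold for small $a$.

An observation with root state $j\ge3$ has a law that depends on neither the tree nor the swaps. Positions inside the cubes are equally uninformative. The data can therefore be simulated from the two-state model, and we may take the states to be $\pm1$. At leaf $s$, observation $i$ then consists of a uniform cell $z_s^i$ and a sign, which is the hidden state multiplied by the coin of $(s,z_s^i)$.

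Fix a node $o$ of height two, with leaves $s_1,\dots,s_4$. A fair bit $\theta$ decides whether these leaves are paired as $s_1s_2\,|\,s_3s_4$ or as $s_1s_3\,|\,s_2s_4$. The rest of the tree is fixed. By Fano's inequality, an estimator with success probability $0.9$ requires $I(\theta;\text{data})>0.3$, in nats.

*Step 2: a more informative experiment.* Let $T^\circ$ be the tree in which the two children of $o$ are removed and $s_1,\dots,s_4$ are attached directly to $o$. Call these four edges *special*. Form a graph whose vertices are the cells $(s,z)$ and $n$ copies of the hidden nodes of $T^\circ$. Copy $i$ has the edges of $T^\circ$, with the leaf $s$ placed at the cell $(s,z_s^i)$.

Give the vertices independent uniform signs $\zeta$. Reveal the graph, and on each edge $e=xy$ reveal $Y_e=\zeta_x\zeta_y\epsilon_e$. The noise is defined as follows:

- On ordinary leaf edges, $\epsilon_e=1$.
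- On hidden edges, the $\epsilon_e$ are independent signs with mean $\lambda$.
- On the special edges of each copy, the noise is $(\epsilon,\epsilon,\epsilon',\epsilon')$ if $\theta=0$ and $(\epsilon,\epsilon',\epsilon,\epsilon')$ if $\theta=1$. Here $\epsilon,\epsilon'$ are new independent signs with mean $\lambda$.

Multiplying the $Y_e$ along the root-to-leaf paths of each copy reproduces the law of the data. It suffices to bound the information in this experiment.

*Step 3: percolation.* We use the strong data processing inequality for the binary symmetric channel (Ahlswede and Gács, 1976). If $\chi$ is a random sign and $\epsilon$ is a sign with mean $\lambda$ independent of $(\theta,\chi)$, then $I(\theta;\chi\epsilon)\le\lambda^2I(\theta;\chi)$. The right side is the information obtained by revealing $\chi$ with probability $\lambda^2$.

Apply this to one hidden edge at a time, conditionally on all other observations. The information about $\theta$ does not decrease if each hidden edge is independently *retained* with probability $\lambda^2$, and then observed without noise, and is deleted otherwise. The resulting graph $\mathcal G$ is independent of $\theta$.

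If $e$ is a bridge of $\mathcal G$, flipping all $\zeta$ on one side of $e$ changes $Y_e$ and no other observation. The observations on bridges are thus uniform signs, independent of $\theta$ and of the remaining observations. Let $\mathcal B$ be the event that some copy has two special edges that are not bridges. Outside $\mathcal B$, the noises on the special edges that are not bridges are independent with mean $\lambda$, for both values of $\theta$. Hence

$$
I(\theta;\text{data})\le\mathbb P(\mathcal B)\log2. \tag{9}
$$

*Step 4: counting paths.* Put $\alpha=n/m$, and fix an integer $h$ with $3\le h\le H+1$. Call a hidden vertex *high* if its height is at least $h$. A path or cycle is *low* if it has no high vertex.

For leaves $s\ne t$ whose path in $T^\circ$ is low, let $R_{st}$ be the probability that this path is retained. Set $R_{st}=0$ in all other cases. At most $2^j$ leaves meet a given leaf at height $j$, and each of the corresponding paths has at least $2j-4$ hidden edges. The row sums of $R$ are therefore at most

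$$
\varrho=\lambda^{-8}\sum_{j=1}^{h-1}2^{\beta j}. \tag{10}
$$

Assume that $\alpha\varrho\le1/2$. A self-avoiding path or cycle splits at its cells into segments, each lying in a single copy. Passing from copy $i$ to copy $i'$ at leaf $t$ requires $z_t^i=z_t^{i'}$. When no edge is repeated, these events involve disjoint pairs of variables. They are thus independent, have probability $1/m$ each, and are independent of the retention of edges. Summing over the next copy gives a factor of at most $\alpha$ for each cell visited. The expected number of low cycles containing a special edge is consequently at most

$$
\sum_{s\in\{s_1,\dots,s_4\}}\ \sum_{\ell\ge2}\alpha^\ell(R^\ell)_{ss}\le8(\alpha\varrho)^2 .
$$

Suppose that there is no such cycle, but that $\mathcal B$ occurs in copy $i$. Starting from the vertex $o$ of that copy, follow each of the two special edges along a cycle until the first high vertex. If the two paths shared a vertex that is neither high nor the starting point, they would contain a low cycle through a special edge. So they are edge-disjoint.

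Each path visits $\ell+1$ cells for some $\ell\ge0$, with $\ell$ low segments between them. It ends by climbing from a leaf to height $h$, over at least $h-2$ hidden edges. The expected number of such pairs of paths is at most

$$
6n\Big(\sum_{\ell\ge0}\alpha^{\ell+1}\varrho^\ell\lambda^{2h-4}\Big)^2.
$$

We conclude that

$$
\mathbb P(\mathcal B)\le8(\alpha\varrho)^2+24\,n\alpha^2\lambda^{4h-8}, \tag{11}
$$

where the second term is absent if $h=H+1$.

*Step 5: choosing $h$.* If $\beta<0$, take $h=H+1$. Then $\varrho\le C$, and (11) is below $0.1$ for $n\le cm$.

If $\beta\ge0$, let $h$ be the least integer $h\ge3$ with $2^{h(1+2\beta)}\ge m$, or $H+1$ if that is smaller. For $\beta>0$ we have $\varrho\le C2^{\beta h}$. When $n\le cm2^{-\beta h}$, the first term of (11) is at most $Cc^2$. The second, if present, is at most $Cc^3m2^{-h(1+2\beta)}\le Cc^3$. Moreover, $m2^{-\beta h}$ is of order $n_0$. For $\beta=0$ we have $\varrho\le C\log\kappa$, and the same bounds hold when $n\le cm/\log\kappa$.

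In each case a small $c$ makes (9) less than $0.1$, which proves the theorem. □

The proof has two further consequences.

First, small sets of variables are uninformative below $\kappa$ samples. Take $k=2$ and a set $S$ of leaves with $\alpha|S|\le1/2$. The bipartite graph joining the observations to their cells at $S$ has a cycle with probability at most $2(\alpha|S|)^2$. On a forest, the bridge argument shows that all the signs are independent and uniform. So, averaged over the swaps, the data at $S$ are within total variation $2(\alpha|S|)^2$ of independent noise. When $n\ll\kappa$, no distance or quartet can be estimated from its own variables, even though Theorem 8 may recover the entire tree.

Second, the gain depends on the shape of the tree. In a completely skewed tree, take as special the edges to the three leaves at one end, and declare no vertex high. The row sums of $R$ are then bounded for every $\lambda<1$. With probability $1-C\alpha^2$, all special edges are bridges. Skewed trees therefore require $n\ge c\kappa$ for every $\lambda$ and $p$.

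## 7 Conclusions

We have determined, up to logarithmic factors, the minimax sample size for learning a balanced latent tree with nonparametric emissions. When $2\lambda^4\le1$, the full resolution $\kappa$ must be paid for, and features learned from pairs of variables are optimal. When $2\lambda^4>1$, the variables supply labels for one another, and the sample size falls to $\kappa p^{-\beta}+\kappa^{(1+\beta)/(1+2\beta)}$. We have not determined the rate for general tree shapes, nor whether polynomial time suffices when $\beta>0$ and $p>\kappa^{1/11}$.

## A Concentration Inequalities

Besides the inequalities of Hoeffding and Chernoff, we use two standard facts.

*Operator Bernstein inequality* (Tropp, 2015, Chapter 7; Minsker, 2017). Let $S_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators on a separable Hilbert space, with $\|S_i\|\le R$. Suppose that $\sum_i\mathbb ES_i^2$ has norm at most $v$ and trace at most $rv$, where $r\ge1$. Then, for an absolute constant $C$ and all $t\ge1$,

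$$
\mathbb P\Big(\big\|\textstyle\sum_iS_i\big\|>C(\sqrt{vt}+Rt)\Big)\le Cre^{-t}. \tag{12}
$$

For $N\times N$ matrices one may take $r=N$. By dilation, the bound extends to operators that are not self-adjoint, provided that the variance conditions hold for both $\sum_i\mathbb ES_iS_i^*$ and $\sum_i\mathbb ES_i^*S_i$.

*Median of means.* If each of $m$ independent estimates is within $\delta$ of a target with probability at least $3/4$, then their median is within $\delta$ of it with probability at least $1-e^{-m/8}$.
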